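# Whose Loss Does the Robust Learning Rate Maximize?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust learning rate (RLR) defends federated learning against backdoors by reversing the server's step on coordinates where the signs of the updates disagree. The reversal is meant to maximize the adversary's loss. We determine whose loss it does maximize in overparameterized linear models with nearly orthogonal data. We first prove that RLR acts as a test on update norms: it ascends an agent's loss when that agent holds more than an explicit share of the total norm. We then follow the iterates for all time. At low thresholds, every agent is fitted, attackers included. At higher thresholds, which include those of the original experiments, RLR generically drives some losses to infinity even when every agent is honest. In least squares, the victims are the agents with the largest initial losses. In logistic regression from zero, they are the agents with the largest datasets, and all of their samples end up misclassified. Finally, an attacker who shrinks its update gets its labels fitted, in a number of rounds that stays bounded as the norm of its update tends to zero.

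## 1 Introduction

In federated learning (FL), a server trains a model by aggregating updates from agents whose data it cannot inspect. A corrupt agent can use this to plant a *backdoor*, making the model give outputs of its choice on inputs of its choice (Bhagoji et al. 2019; Bagdasaryan et al. 2020).

The *robust learning rate* of Ozdayi, Kantarcioglu, and Gel (2021) responds with gradient ascent on the coordinates where agents disagree. Its authors conjecture that this moves the model away from the adversary's optimum and toward the honest one. They also stress that the rule acts on coordinates and does not single out any agent. Yet every agent's loss depends on the reversed coordinates, so it is unclear which losses go up.

In this work, we answer that question for high-dimensional linear models. Summed over many coordinates, the reversals do single out agents, namely those with large updates. Ascent makes these updates larger still, and training becomes a winner-take-all competition whose outcome we identify. It agrees with the conjecture when a few attackers start with large losses and the honest agents with small ones. Without attackers, the same mechanism selects honest victims. An attacker can escape it by scaling its update down.

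Section 2 reviews RLR and earlier work. Section 3 states our results, and Section 4 evaluates them at the published hyperparameters. Sections 5 and 6 discuss their scope and conclude. Proofs are in the Appendix.

## 2 Background

**Federated Learning with RLR.** There are $n\ge2$ agents with losses $f_1,\dots,f_n$. In each round, agent $k$ receives the model $w\in\mathbb R^d$ and returns an update $\Delta_k$. The next model is

$$
w^+=w+\eta\, s\odot\sum_{k}\Delta_k,\qquad
s_i=\begin{cases}+1,&\left|\sum_k\operatorname{sgn}\Delta_{k,i}\right|\ge\theta,\\-1,&\text{otherwise.}\end{cases}\tag{1}
$$

We absorb the averaging factor into $\eta$. Since a sum of $n$ signs has the parity of $n$, we take $2\le\theta\le n$ with $\theta\equiv n\pmod 2$.

**Attacks and Side Effects.** Fang and Chen (2023) and Zhuang et al. (2024) bypass RLR experimentally by flipping selected parameters or layers. The latter also observe many reversals in the absence of attackers. Ozdayi and Kantarcioglu (2021) find that RLR can widen the accuracy gap between classes. For other defenses, Baruch, Baruch, and Goldberg (2019) show that small deviations can suffice for an attack, and a recent preprint (arXiv:2612.12487) argues that FLAME reduces to a norm filter.

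**Analyses of Sign Agreement.** The convergence bound of Ozdayi et al. concerns the average loss and assumes that each coordinate is reversed with probability below $1/4$. The AND-mask (Parascandolo et al. 2021) and gradient masked averaging (Tenison et al. 2023) shrink disputed coordinates instead of reversing them. Tenison et al. prove convergence assuming that the mask is independent of the gradients. Wang et al. (2024) analyze the direction of a step of the AND-mask combined with a trimmed mean. To our knowledge, no earlier work determines the limiting losses of individual agents under RLR. Our answer comes from the dependence between the votes and the updates.

We borrow two ideas. Softening signs to obtain uniform concentration follows Plan and Vershynin (2014). The differential equations we arrive at are winner-take-all systems of the kind studied by Grossberg (1973) and Majani, Erlanson, and Abu-Mostafa (1988). We prove the properties that we need.

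## 3 Victims of the Robust Learning Rate

**Setting.** Agent $k$ holds $m_k$ samples, the rows of $X_k\in\mathbb R^{m_k\times d}$, with labels $y_k$. Let $X$ stack all $N=\sum_k m_k$ rows. Matrix norms are operator norms.

**Assumption 1.** We have $X=G+H$, where the rows of $G$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Sigma$ has trace one and positive diagonal. For some $\alpha\in(0,1/10]$,

$$
\|H\|\le\alpha,\qquad \|\Sigma\|\le\frac{\alpha^2}{32N\log(3/\alpha)}.
$$

The matrix $H$ and the labels may depend on $G$ in any way. For $\Sigma=I/d$, the second condition asks that $d/N$ be a large constant. Taking the rows of $H$ to be $\pm\mu$, with $N\|\mu\|^2\le\alpha^2$, gives Gaussian mixtures of the type studied in benign overfitting (Chatterji and Long 2021).

Let $S_n$ be a sum of $n$ independent fair signs, and define

$$
p=\Pr(|S_n|<\theta),\qquad
c=\frac2\pi\big[\Pr(S_{n-2}=\theta-2)-\Pr(S_{n-2}=\theta)\big],\qquad
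\beta=1+\frac{2p-1}{c}.\tag{2}
$$

Then $0<c<1$, and $\beta>1$ exactly when $p>1/2$.

**A Single Round.** Local SGD in a linear model, with any number of steps and any norm clipping, produces an update in the row space of $X_k$. Our first result covers all such updates at once.

**Theorem 1 (RLR Is a Norm Test).** *Under Assumption 1, the following holds with probability at least $1-\exp(-\alpha^2/(8\|\Sigma\|))$, simultaneously for all unit vectors $e_k\in\mathbb R^{m_k}$ and all $a_k\ge0$. First, $\big|\|X_k^\top e_k\|-1\big|\le5\alpha$. Second, let agent $k$ send $\Delta_k=a_kX_k^\top e_k$, with votes $\operatorname{sgn}(X_k^\top e_k)$, and put $A=\sum_k a_k$. Then for every $j$,*

$$
\big\|X_j(w^+-w)-\eta c\,(A-\beta a_j)\,e_j\big\|\le C\eta\, n\sqrt\alpha\,\log(1/\alpha)\,A,\tag{3}
$$

*where $C$ is an absolute constant.*

Here $e_j$ is the direction in which agent $j$ asks to move its predictions, and $a_j\approx\|\Delta_j\|$. Up to the error term, RLR grants the request if $a_j<A/\beta$ and reverses it if $a_j>A/\beta$.

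**Many Rounds.** The remaining results are deterministic statements on the event of Theorem 1. Every agent participates in every round and sends $-\nabla f_k(w)$, clipped to norm at most $M_k\in(0,\infty]$. We consider two losses.

- *Least squares:* $f_k=\frac12\rho_k^2$, where $\rho_k=\|y_k-X_kw\|$.
- *Logistic:* $f_k=\sum_i\log(1+e^{-u_{k,i}})$, where the labels are $\pm1$ and $u_k=y_k\odot X_kw$ is the vector of margins.

If a least-squares residual is exactly zero, we let the agent keep its previous vote direction $e_k$, or any direction in the first round. When the initial residuals are nonzero, this convention is invoked for at most countably many values of $\eta$ (Appendix B).

**Theorem 2 (Low Thresholds Reject Nobody).** *Let $p<1/2$. There are $\alpha_0,\eta_0>0$, depending only on $n$ and $\theta$, such that if $\alpha\le\alpha_0$ and $0<\eta\le\eta_0$, then $f_k(w_t)\to0$ for every $k$. This holds for both losses and for all labels, initial models and clipping levels.*

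So only $p>1/2$ gives RLR a chance to act as a defense, apart from the boundary case $p=1/2$, which we do not treat. The next two theorems involve no attacker.

**Theorem 3 (Largest Losses).** *Let $p>1/2$, and consider least squares with a common clipping level $M<\infty$. For Lebesgue-almost every vector $z^0$ with $z^0_1>\dots>z^0_n>0$, there are an integer $K$ with $1\le K<\beta$ and constants $\alpha_0,\eta_0,T>0$, depending only on $n,\theta,M,z^0$, with the following property.*

*Suppose that $\alpha\le\alpha_0$, that $0<\eta\le\eta_0$, and that $|\rho_j(w_0)-z_j^0|\le\alpha_0$ for all $j$. Then in every round $t\ge T/\eta$,*

$$
\rho_j^+\ge\rho_j+\tfrac12\eta c(\beta-K)M\quad(j\le K),
\qquad
\rho_j\le2\eta nM\quad(j>K).
$$

The $K$ largest initial losses therefore tend to infinity, and we call their owners the *victims*. Every other agent is fitted to within the step size.

**Proposition 1 (Number of Victims).** *In Theorem 3:*

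1. *If $M\ge z_1^0\,(1-z_2^0/z_1^0)^{1-\beta}$, there is exactly one victim.*
2. *Let $K\le n$ be any positive integer below $\beta$, and put $\kappa_K=\min\{\frac1{2\beta},\frac{\beta-K}{4n}\}$. If $z_j^0>M$ for $j\le K$ and $z_j^0<\kappa_KM$ for $j>K$, the victims are exactly $1,\dots,K$.*

Part 2 shows that the bound $K<\beta$ is sharp. It also gives a regime in which RLR provably works as intended: fewer than $\beta$ attackers with large losses face honest agents whose data is already nearly fitted.

**Theorem 4 (Largest Datasets).** *Let $p>1/2$. Consider the logistic loss without clipping, with $w_0=0$ and $m_1>\dots>m_n$. There are an integer $K$ with $1\le K<\beta$ and constants $\alpha_0,\eta_0>0$, depending only on $\theta$ and the $m_j$, such that for $\alpha\le\alpha_0$, $0<\eta\le\eta_0$ and all labels:*

- *every margin of agents $1,\dots,K$ tends to $-\infty$;*
- *every margin of agents $K+2,\dots,n$ tends to $+\infty$.*

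In particular, the agent who contributes the most data ends with training accuracy zero. We make no claim about agent $K+1$.

**A Quiet Attack.** As $a_j\to0$, the main term in (3) tends to $\eta cAe_j$. An agent's votes thus steer its predictions at a speed set by the norms of the *other* agents' updates.

**Theorem 5 (Quiet Attack).** *In the setting of Theorem 3 or 4, let agents $n'+1,\dots,n$ be corrupt, where $1\le n'<n$, and let them clip their updates to norm $\varepsilon$. Impose the ordering and genericity hypotheses only on the honest agents $1,\dots,n'$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in(0,\varepsilon_0]$:*

- *the conclusion of that theorem holds for the honest agents, with the same $\beta$ and some $K\le n'$;*
- *every corrupt agent is fitted: $\rho_j\le2\eta nM$ from round $T/\eta$ on in least squares, and $f_j\to0$ in logistic regression.*

*The constants may depend on the corrupt agents' initial residual norms or dataset sizes, but not on $\varepsilon$.*

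One corrupt agent suffices, and it never needs to see another agent's update. If it holds a single sample $x$ with regression label $y$, then adding the pattern $x$ to any input shifts the trained model's prediction by about $y$. Meanwhile, the loss of at least one honest agent diverges.

## 4 Numerical Examples

The values below are computed from our formulas. We did not run training experiments.

**Published Thresholds.** The condition $a_j>A/\beta$ says that $a_j$ exceeds the mean of the other norms by the factor $(n-1)/(\beta-1)$. The three main configurations of Ozdayi et al. all have $p>1/2$.

| Configuration | Agents per round | $\theta$ | $p$ | $\beta$ | Factor for reversal |
|---|---|---|---|---|---|
| Fashion MNIST | 10 | 4 | 0.656 | 5.49 | 2.01 |
| Federated EMNIST | 33 | 7 | 0.704 | 22.1 | 1.52 |
| CIFAR10 | 40 | 8 | 0.732 | 30.6 | 1.32 |

**Three Honest Agents.** For $n=\theta=3$ we have $\beta=1+\pi/2$. Take initial residual norms $(1,0.9,0.8)$ and a large clipping level. As $\alpha,\eta\to0$, the norms at time $\tau=\eta ct$ follow

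$$
0.9\,e^{-(3-\beta)\tau}(1,1,1)+0.1\,e^{\beta\tau}(1,0,-1)
$$

until the third reaches zero. All three losses decrease at first, so training initially looks healthy. The gaps grow exponentially, however, and agent 1 becomes the sole victim.

## 5 Discussion

Reversal is responsible both for the protection and for the honest victims. To see this, replace $s$ in (1) by any nonconstant, nondecreasing function of $|S_n|$ with values in $[-1,1]$. The proof of Theorem 1 applies with

$$
c=\frac{2\operatorname{Cov}(s,S_n^2)}{\pi n(n-1)}>0,\qquad \beta=1-\frac{\mathbb E s}{c}.
$$

A nonnegative mask has $\mathbb Es>0$, and hence $\beta<1$. The proof of Theorem 2 then shows that it fits every agent, including the attackers.

Our theorems concern training losses of linear models whose agents have nearly orthogonal data. They do not cover deep networks or attackers with strongly correlated data. The long-run results also assume full participation and one local step, and the smallness constants in Theorems 3–5 are not explicit. Two predictions would be easy to test on deep networks: the cost of RLR should concentrate on agents with large updates, and scaling a poisoned update down should help it pass.

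## 6 Conclusion

In high-dimensional linear models, RLR ascends the losses of agents whose updates are large relative to the rest. At low thresholds it ultimately fits everyone. At high thresholds it generically sacrifices at least one agent, whether or not anyone is corrupt, and an attacker can ensure that every victim is honest.

# Appendix

## A Proof of Theorem 1

Put $\lambda_i=\sqrt{\Sigma_{ii}}$, so that $\sum_i\lambda_i^2=1$, and regard $s$ as a function of the $n$ votes. Given $j$ and a unit vector $u\in\mathbb R^{m_j}$, let

$$
\xi=X_j^\top u,\qquad \zeta_k=X_k^\top e_k,\qquad
T_l=\sum_i\xi_i\,\zeta_{l,i}\,s(\operatorname{sgn}\zeta_{1,i},\dots,\operatorname{sgn}\zeta_{n,i}).
$$

Then $\langle u,X_j(w^+-w)\rangle=\eta\sum_l a_lT_l$. We estimate $T_l$ uniformly in the unit vectors.

**The mean.** Fix the unit vectors and replace $X$ by $G$. The $\zeta_k$ are independent $\mathcal N(0,\Sigma)$ vectors. The vector $\xi-\langle u,e_j\rangle\zeta_j$ is centered and independent of all of them. Hence, for independent standard normal $Z_1,\dots,Z_n$ with signs $b_k$,

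$$
\mathbb ET_l=\langle u,e_j\rangle\,\mathbb E[Z_jZ_l\,s(b)].
$$

The signs are independent of the magnitudes, and $\mathbb Es(b)=1-2p$. Conditioning on $b_1,b_2$ gives

$$
\mathbb E\big[b_1b_2\mathbf 1\{\textstyle\sum_k b_k\ge\theta\}\big]=\tfrac14\big[\Pr(S_{n-2}=\theta-2)-\Pr(S_{n-2}=\theta)\big].
$$

The lower tail contributes equally, so $\mathbb E[b_1b_2s(b)]=\pi c/2$. Since $(\mathbb E|Z_1|)^2=2/\pi$ and $1-2p=c(1-\beta)$,

$$
\mathbb ET_l=c\,\langle u,e_j\rangle\,(1-\beta\,\mathbf 1\{l=j\}).\tag{4}
$$

**Lipschitz approximation.** Let $B=\sqrt{2\log(1/\alpha)}\ge1$. For $x\in\mathbb R^d$, let $\bar x_i$ be $x_i$ truncated to $[-B\lambda_i,B\lambda_i]$, and let $\hat x_i$ be $x_i/(\sqrt\alpha\lambda_i)$ truncated to $[-1,1]$. Let $\tilde s$ be the multilinear extension of $s$ from $\{\pm1\}^n$ to $[-1,1]^n$. Both $\tilde s$ and its partial derivatives are bounded by $1$ in absolute value. Define

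$$
F_0(x)=\|x\|,\qquad F_1(x)=\|x-\bar x\|,\qquad
F_2(x)=\sum_i\lambda_i^2\min\Big\{1,\Big(2-\frac{|x_i|}{\sqrt\alpha\lambda_i}\Big)_+\Big\},
$$

$$
\tilde T_l=\sum_i\bar\xi_i\,\bar\zeta_{l,i}\,\tilde s(\hat\zeta_{1,i},\dots,\hat\zeta_{n,i}).
$$

The functions $F_0,F_1,F_2$ have Lipschitz constants at most $1,1,\alpha^{-1/2}$. Each partial derivative of $\tilde T_l$ in $\xi_i$ or $\zeta_{k,i}$ is bounded by $2B^2\lambda_i/\sqrt\alpha$. So $\tilde T_l$ has Lipschitz constant at most $2B^2\sqrt{(n+1)/\alpha}$.

The hard and soft votes agree at coordinate $i$ unless $|\zeta_{k,i}|<\sqrt\alpha\lambda_i$ for some $k$. With Cauchy–Schwarz, this gives

$$
|T_l-\tilde T_l|\le F_1(\xi)\|\zeta_l\|+\|\xi\|F_1(\zeta_l)+2B^2\sum_kF_2(\zeta_k).\tag{5}
$$

For $x\sim\mathcal N(0,\Sigma)$,

$$
\mathbb EF_1^2=\mathbb E(|Z_1|-B)_+^2\le e^{-B^2/2}=\alpha,\qquad
\mathbb EF_2\le\Pr(|Z_1|<2\sqrt\alpha)\le2\sqrt\alpha.
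$$

Also $\mathbb EF_0^2=1$, and the Gaussian Poincaré inequality gives $\operatorname{Var}F_0\le\|\Sigma\|$. Thus $1-\alpha\le\mathbb EF_0\le1$. By (5), for Gaussian data,

$$
\mathbb E|T_l-\tilde T_l|\le(2+4nB^2)\sqrt\alpha.\tag{6}
$$

**Uniformity.** Write $G=W\Sigma^{1/2}$ with $W$ standard Gaussian. For fixed unit vectors, the map $W\mapsto(\xi,\zeta_1,\dots,\zeta_n)$ is $\sqrt{2\|\Sigma\|}$-Lipschitz in the Frobenius norm. By Gaussian concentration, an $L$-Lipschitz function of these vectors deviates from its mean by more than $\alpha L$ with probability at most $2e^{-\alpha^2/(4\|\Sigma\|)}$.

Choose an $\alpha$-net of size at most $(3/\alpha)^{m_k}$ in the unit sphere of each $\mathbb R^{m_k}$. There are at most $n(3/\alpha)^{2N}$ tuples $(j,u,e_1,\dots,e_n)$ of net points. For each tuple, apply concentration to $F_0$ and $F_1$ on all $n+1$ vectors, to $F_2$ on each $\zeta_k$, and to each $\tilde T_l$. These are at most $5n$ functions. The total failure probability is at most

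$$
10n^2(3/\alpha)^{2N}e^{-\alpha^2/(4\|\Sigma\|)}\le(3/\alpha)^{4N}e^{-\alpha^2/(4\|\Sigma\|)}\le e^{-\alpha^2/(8\|\Sigma\|)}.
$$

Suppose that no failure occurs. The bound on $F_0$ over the net gives $\|G_k\|\le(1+\alpha)/(1-\alpha)\le2$.

Now take arbitrary unit vectors. Each of $\xi,\zeta_1,\dots,\zeta_n$, computed from $X$, is within $3\alpha$ of its counterpart computed from $G$ at the nearest net points. Therefore

$$
|F_0-1|\le5\alpha,\qquad F_1\le5\sqrt\alpha,\qquad F_2\le6\sqrt\alpha,
$$

and $\tilde T_l$ is within $8(n+1)B^2\sqrt\alpha$ of its Gaussian mean at those net points. The bound on $F_0$ is the first claim of the theorem.

Passing to net points changes the right side of (4) by at most $2\alpha$. Combining these estimates with (4)–(6) yields

$$
\big|T_l-c\langle u,e_j\rangle(1-\beta\mathbf 1\{l=j\})\big|\le Cn\sqrt\alpha\log(1/\alpha).
$$

Multiply by $\eta a_l$, sum over $l$, and take the supremum over $u$ to obtain (3). ∎

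## B Preliminaries and Proof of Theorem 2

**Preliminaries.** Let $v_k$ be the negative gradient of $f_k$ with respect to the predictions $X_kw$. The clipped update has

$$
e_k=v_k/\|v_k\|,\qquad a_k=\min\{\|v_k\|,\ M_k/\|X_k^\top e_k\|\}.
$$

Put $h=\eta c$ and $\delta=Cn\sqrt\alpha\log(1/\alpha)/c$. By Theorem 1, in every round,

$$
X_jw^+=X_jw+h\big[(A-\beta a_j)e_j+\mathrm{err}_j\big],\qquad\|\mathrm{err}_j\|\le\delta A.\tag{7}
$$

**Proof of Theorem 2.** Here $\beta<1$. Both losses are $1$-smooth in the predictions. Let $F=\sum_kf_k$ and $\Gamma=\sum_k\|v_k\|\ge A$. Using (7) and $a_j\le A$,

$$
F^+\le F-h(1-\beta_+-\delta)A\Gamma+\tfrac12nh^2(1+|\beta|+\delta)^2A^2,
$$

where $\beta_+=\max(\beta,0)$. For small $\delta$ and $h$, this gives $F^+\le F-\frac h2(1-\beta_+)A^2$. Since $F\ge0$, we get $A\to0$. As $a_k\ge\min\{\|v_k\|,M_k/2\}$, every $v_k$ tends to zero. For either loss this implies $f_k\to0$. ∎

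**Remark: Exact Zeros.** Fix data satisfying Theorem 1 and a model $w_0$ with nonzero residuals. We claim that for each $t$ there are finitely many real-analytic curves $\eta\mapsto w(\eta)$ on $\mathbb R$, with $w(0)=w_0$, such that $w_t$ equals the value of one of them for all but countably many $\eta$. This is clear for $t=0$.

Along such a curve, $v_k=y_k-X_kw(\eta)$ is analytic and nonzero at $\eta=0$, so it has countably many zeros. The nonnegative analytic function $\|X_k^\top v_k\|^2$ has an analytic square root on $\mathbb R$, possibly changing sign. The quotient of $v_k$ by this root is bounded, and so extends analytically.

The next iterate is now determined by finitely many choices: the signs of these roots, which agents clip, and the vector $s$. Each choice gives an analytic curve through $w_0$. This proves the claim by induction, and shows that a residual vanishes in some round for only countably many $\eta$.

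**Notation for Appendices C and D.** We prove Theorem 5 together with Theorems 3 and 4, which are the case $n'=n$. Put $\chi_j=1$ for honest agents and $\chi_j=0$ for corrupt ones. A corrupt agent has $a_j\le\min\{\|v_j\|,2\varepsilon\}$. In estimates on the iterates, $o(1)$ denotes a quantity that vanishes as $\alpha_0,\eta_0,\varepsilon_0\to0$, uniformly over the admissible data and parameters.

Since $p>1/2$, the number $\beta-1$ is a positive rational multiple of $\pi$. In particular, $\beta$ is transcendental.

## C Proofs for Least Squares

Rescale so that $M=1$, and let $\psi(z)=\min\{z_+,1\}$. Then $a_j\le\rho_j$ and $a_j=\chi_j\psi(\rho_j)+o(1)$. We may assume that $\delta\le1$ and $(1+\delta)A\le2n$. The residual of agent $j$ is $\rho_je_j$, so (7) gives

$$
\rho_j^+=|\rho_j+h(\beta a_j-A)|+hq_j,\qquad|q_j|\le\delta A.\tag{8}
$$

Considering both signs inside the absolute value,

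$$
\rho_j+h\big(\beta a_j-(1+\delta)A\big)\le\rho_j^+\le\max\big\{\rho_j+h\big(\beta a_j-(1-\delta)A\big),\ 2nh\big\}.\tag{9}
$$

We compare the iterates with the globally Lipschitz system

$$
\dot z_j=\beta\chi_j\psi(z_j)-\sum_k\chi_k\psi(z_k),\qquad z(0)=z^0.\tag{10}
$$

**Lemma 1 (Selection).** *For almost every $z_1^0>\dots>z_{n'}^0>0$, there is $K\le n'$ with $1\le K<\beta$ such that $z_j\to+\infty$ for $j\le K$ and $z_j\to-\infty$ for $j>K$.*

*Proof.* The honest coordinates form a closed system, which we consider first. For $i<j$, the gap $z_i-z_j$ has derivative $\beta(\psi(z_i)-\psi(z_j))$, so it is nondecreasing. A coordinate that reaches zero stays nonpositive.

The coordinate $z_1$ stays positive. Indeed, it exceeds all the others, and once they are nonpositive, $\dot z_1=(\beta-1)\psi(z_1)$. Let $z_1,\dots,z_K$ be the coordinates that stay positive forever, so that $K\ge1$.

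*Case 1: $K=1$ or $z_{K-1}-z_K\to\infty$.* From some time on,

$$
\dot z_K=(\beta-1)\psi(z_K)-(K-1).
$$

The right side is nondecreasing in $z_K$. If it is negative at that time, $z_K$ reaches zero, a contradiction. If it is positive, then $z_K\to\infty$ and $\beta>K$.

If it is zero, then $z_K=(K-1)/(\beta-1)$ at all later times, because $\beta\ne K$. The flow of the honest system at each integer time is a bi-Lipschitz bijection. Thus this possibility occurs only on a countable union of Lipschitz images of hyperplanes, which is a null set.

*Case 2: $z_{K-1}-z_K$ is bounded.* The nonnegative function $\psi(z_{K-1})-\psi(z_K)$ is then integrable and Lipschitz in time, so it tends to zero. It is at least $\min\{z^0_{K-1}-z^0_K,\,1-\psi(z_K)\}$. Hence $\psi(z_K)\to1$ and $\dot z_K\to\beta-K\neq0$. Positivity of $z_K$ forces $\beta>K$ and $z_K\to\infty$.

In both cases the sum in (10) tends to $K$. Every remaining coordinate, honest or corrupt, therefore has derivative tending to $-K$. ∎

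**Lemma 2 (Tracking).** *For fixed $\tau$, we have $\rho_j(w_t)=(z_j(th))_++o(1)$, uniformly for $t\le\tau/h$.*

*Proof.* Define $\tilde z_j$ by $\tilde z_j(0)=\rho_j(w_0)$ and $\tilde z_j^+=\tilde z_j+h(\beta a_j-A+q_j)$, using the actual values in (8). Then $\tilde z_j\le\rho_j$, with equality until the expression inside the absolute value in (8) is first negative.

Immediately after that round, $\rho_j\le2nh$. By (9), we always have $\rho_j^+\le\max\{(1+h\beta)\rho_j,2nh\}$. Hence, up to round $\tau/h$,

$$
0\le\rho_j-(\tilde z_j)_+\le2nhe^{\beta\tau}.
$$

So $a_j=\chi_j\psi(\tilde z_j)+o(1)$. Thus $\tilde z$ is an Euler scheme for (10) with $o(1)$ errors in its drift and initial value. The discrete Grönwall inequality gives $\tilde z(t)=z(th)+o(1)$. ∎

**Lemma 3 (Trapping).** *Let $1\le K\le n'$ and $K<\beta$. Suppose that in some round $\rho_j\ge1$ for $j\le K$ and $\rho_j\le\kappa_K$ for $j>K$. For small $\alpha_0,\eta_0$, these inequalities hold in all later rounds, and*

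$$
\rho_j^+\ge\rho_j+\tfrac h2(\beta-K)\quad(j\le K),\qquad
\rho_j^+\le\max\{\rho_j-\tfrac h4,\,2nh\}\quad(j>K).
$$

*Proof.* In such a round, $a_j=1+o(1)$ for $j\le K$, and $\beta a_j\le1/2$ for $j>K$. Also,

$$
K-o(1)\le A\le K+(\beta-K)/4+o(1).
$$

Substituting in (9) gives both bounds. If $2nh\le\kappa_K$, they imply the hypothesis in the next round. ∎

**Proof of Theorem 3, and of Theorem 5 for least squares.** By Lemma 1, there is a time $\tau$ at which $z_j\ge2$ for $j\le K$ and $z_j\le-1$ for $j>K$. By Lemma 2, the hypothesis of Lemma 3 holds at round $\lfloor\tau/h\rfloor$. After at most $\lceil4\kappa_K/h\rceil$ further rounds, $\rho_j\le2nh\le2n\eta$ for every $j>K$. All estimates are uniform in $\varepsilon\le\varepsilon_0$. ∎

**Proof of Proposition 1.** Part 2 is Lemma 3 applied at round zero. For part 1, put $\gamma=1-z_2^0/z_1^0$. As long as $z_2>0$ and $z_1\le1$, equation (10) gives

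$$
\gamma z_1^0e^{\beta\tau}=z_1(\tau)-z_2(\tau)<z_1(\tau)\le z_1^0e^{(\beta-1)\tau}.
$$

Therefore $e^\tau<1/\gamma$ and $z_1(\tau)<z_1^0\gamma^{1-\beta}\le1$. So $z_1$ cannot reach $1$ while $z_2>0$, and $z_2$ reaches zero by time $\log(1/\gamma)$. Hence $K=1$. ∎

## D Proofs for Logistic Regression

We prove Theorem 4 and the remaining case of Theorem 5. Let $\sigma(x)=1/(1+e^{-x})$ act entrywise, and put $g_j=\|\sigma(-u_j)\|$. Multiplying (7) entrywise by the labels gives

$$
u_j^+=u_j+h\Big[(A-\beta a_j)\frac{\sigma(-u_j)}{g_j}+\mathrm{err}_j\Big],\qquad\|\mathrm{err}_j\|\le\delta A.\tag{11}
$$

Here $a_j=g_j$ for honest agents, and $a_j\le\min\{g_j,2\varepsilon\}$ for corrupt ones.

Replacing $a_j$ by $\chi_jg_j$ and dropping the error gives a smooth, bounded vector field. Thus (11) tracks its flow to within $o(1)$ on every fixed time interval. With $\omega_j=\sqrt{m_j}$, the solution from zero is $u_j=-z_j\mathbf 1$, where

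$$
\dot z_j=\beta\chi_j\sigma(z_j)-\frac{\bar A}{\omega_j},\qquad \bar A=\sum_k\chi_k\omega_k\sigma(z_k),\qquad z(0)=0.\tag{12}
$$

**Step 1: The agents separate.** We have $\int_0^\infty\bar A=\infty$. Otherwise $z_1$ would be bounded below, so $\bar A$ would be bounded away from zero, a contradiction. Hence $z_j\to-\infty$ for every corrupt agent.

For honest $i<j$,

$$
\dot z_i-\dot z_j=\beta\big(\sigma(z_i)-\sigma(z_j)\big)+\bar A\,(1/\omega_j-1/\omega_i).
$$

The last term is positive and has infinite integral. So $z_i-z_j$ stays nonnegative and tends to infinity.

Let $z_1,\dots,z_K$ be the honest coordinates that are unbounded above. If $z_1$ were bounded above, then $\sigma(z_j)/\sigma(z_1)\to0$ for every honest $j>1$. This would give $\dot z_1/\sigma(z_1)\to\beta-1>0$, and hence $z_1\to\infty$. Therefore $K\ge1$. For honest $j\ge K+2$, we have $z_j\to-\infty$, because $z_{K+1}$ is bounded above.

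Let $\tau_l$ be the first time at which $z_K=l$, and put $\Omega_k=\omega_1+\dots+\omega_k$. Since $\dot z_K(\tau_l)\ge0$, equation (12) gives $\Omega_K\le\beta\omega_K$. The inequality is strict because $\beta$ is transcendental. As $\Omega_K\ge K\omega_K$, it follows that $K<\beta$.

**Step 2: Agent $K+1$.** If $K<n'$ and $\Omega_{K+1}<\beta\omega_{K+1}$, put $U=\{K+1\}$ and $\Omega=\Omega_{K+1}$. Otherwise put $U=\emptyset$ and $\Omega=\Omega_K$. In both cases,

$$
\Omega<\beta\omega_K.\tag{13}
$$

Let $V=\{1,\dots,K\}$, and let $J$ consist of all agents outside $V\cup U$. We claim that $z_j(\tau_l)\to-\infty$ as $l\to\infty$, for every $j\in J$.

Only an honest agent $K+1\in J$ remains to be checked. In that case $\Omega_K/\omega_{K+1}>\beta-1$, with equality again excluded by transcendence. Moreover,

$$
\dot z_{K+1}\le\beta-1-\sigma(z_K)\,\Omega_K/\omega_{K+1}.
$$

Since $\dot z_K\le\beta$, we have $z_K\ge l/2$ throughout $[\tau_l-l/(2\beta),\tau_l]$. For large $l$, the derivative of $z_{K+1}$ is below a fixed negative constant on this interval. As $z_{K+1}$ is bounded above, the claim follows.

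Consequently, for any $R$ and all sufficiently small $\alpha_0,\eta_0,\varepsilon_0$, the iterates reach a state in which

$$
\text{every margin in }V\text{ is at most }-R,\qquad f_j\le Ne^{-R}\quad(j\in J).\tag{14}
$$

**Step 3: This state persists.** We have $a_j\le g_j\le\min\{\omega_j,f_j\}$ for every agent. Under (14), whatever the margins in $U$ are,

$$
\tfrac12\le A\le\Omega+nNe^{-R},\qquad a_j\ge\omega_K\sigma(R)\quad(j\in V).
$$

By (13), we can fix a large $R$ and some $\gamma>0$ such that $A/a_j-\beta\le-2\gamma$ on $V$ and $Ne^{-R}\le1/(8\beta)$. By (11), every margin in $V$ then decreases by at least $h(\gamma-\delta A)$, which exceeds $h\gamma/2$ for small $\delta$.

For $j\in J$, we have $f_j<\log2$, so all its margins are positive. This implies $g_j\ge f_j/(2\omega_j)$. Put $D=u_j^+-u_j$, so that $\|D\|=O(h)$. The second derivative of $\log(1+e^{-x})$ is at most $2\sigma(-u)$ whenever $|x-u|\le\log2$. For small $\delta$ and $h$, Taylor's theorem and (11) give

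$$
\begin{aligned}
f_j^+&\le f_j-\langle\sigma(-u_j),D\rangle+g_j\|D\|^2\\
&\le f_j-hg_j\big(A-\beta a_j-\delta A-O(h)\big)\\
&\le f_j-\frac{hg_j}{4}\le\Big(1-\frac h{8\omega_j}\Big)f_j,
\end{aligned}
$$

where we used $A\ge1/2$ and $\beta a_j\le1/8$.

Thus (14) holds in every later round. All margins in $V$ tend to $-\infty$. All losses in $J$ tend to zero at a geometric rate independent of $\varepsilon$, so their margins tend to $+\infty$. The set $J$ contains every corrupt agent and every honest agent with index at least $K+2$, which completes the proof. ∎
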